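\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\tcbset{colback=blue!5!white,colframe=blue!75!black}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bV}{\mathbf{V}}

\title{Inferring Transition Dynamics from a Few Value Functions:\\ Sharp Exponents without Invertibility Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bellman equation reveals the successor of a state--action pair whenever the value function can be inverted. Existing error bounds take the quality of this inversion as a hypothesis. We show that random perturbations of the rewards supply it. For Lipschitz deterministic dynamics in dimension $d$, the $\varepsilon$-accurate optimal value functions of $k$ perturbed tasks locate a successor to within $\varepsilon^{k/d-o(1)}$, and no bounded rewards allow an exponent above $k/d$. This holds from $k=d+1$ onward if discounting offsets the expansion of the dynamics, and from an explicit multiple of $d$ in general. For finite stochastic environments with at most $b$ successors per action, $b$ tasks are necessary and sufficient for identification, improving on the known sufficient number $2b-1$. With a logarithmic factor more tasks, the error is independent of the number of states and only logarithmic in the horizon.
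\end{abstract}

\section{Introduction}
Model-free reinforcement learning (RL) produces value functions, while planning for a new task calls for a model. A value function is nevertheless shaped by the dynamics under which it was trained, so one can ask how much of a model it contains.

\citet{adamczyk} answered this for deterministic dynamics. Suppose the state value function is \emph{reverse Lipschitz}, meaning $|V(x)-V(y)|>L|x-y|$ for $x\ne y$. Then $\varepsilon$-accurate action values determine each successor to within $(1+\gamma)\varepsilon/(\gamma L)$. On a finite state space, a gap between state values gives exact recovery, and that paper leaves open when such a gap exists.

The reverse Lipschitz hypothesis confines the first result to one dimension. It makes $V^{-1}$ a Lipschitz map from a subset of $\R$ onto the state space, whose Hausdorff dimension is then at most one. Several tasks might separate states jointly, but this needs proof. Optimal values are nonsmooth, they depend nonlinearly on the reward, and later rewards can cancel a difference in immediate rewards.

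Here we prove separation for arbitrary tasks after a random perturbation of their rewards. In continuous spaces this removes the reverse Lipschitz hypothesis, covers every dimension, and replaces the linear rate by a superlinear one with the optimal exponent (Theorem~\ref{thm:cont}). In finite spaces it removes both the gap hypothesis and determinism, using the least possible number of tasks (Theorem~\ref{thm:disc}).

\subsection{Motivation}
Someone who plans to reuse value functions as a model must decide, before training, how many tasks to solve and how accurately. A bound in terms of the separation of the final values does not settle this, since the separation depends on the unknown dynamics. Our bounds use only coarse information, such as the dimension, a Lipschitz constant or a branching factor. They also leave the choice of tasks free. A perturbation of size $\sigma$ changes every return by $O(\sigma/(1-\gamma))$, so the trained values still serve their original purpose.

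\section{Background}
\subsection{Reinforcement Learning}
An environment consists of a state space $\s$, a finite action set $\A$, a transition kernel $p$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. There are $k$ tasks with bounded rewards $r_1,\dots,r_k$, and both these rewards and $\gamma$ are known. The values of task $i$ are the unique bounded solution of
\begin{equation}\label{eq:bellman}
Q_i(s,a)=r_i(s,a)+\gamma\,\E_{s'\sim p(\cdot|s,a)}V_i(s'),\qquad V_i(s)=\Phi_{i,s}\big(Q_i(s,\cdot)\big).
\end{equation}
Each $\Phi_{i,s}:\R^{\A}\to\R$ is a fixed, known function that is convex, nondecreasing, and commutes with adding a constant. It is therefore $1$-Lipschitz in the maximum norm. Taking $\Phi=\max$ gives optimal values, log-sum-exp gives entropy-regularized optimal values, and an average gives the values of a fixed policy.

We write $\bV=(V_1,\dots,V_k)$ and use $|\cdot|$ for the maximum norm. Logarithms are natural.

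\subsection{Preliminaries}
We work under one of two assumptions. In both, the environment and the base rewards $r_i^0$ are fixed first, and probabilities refer to a perturbation of amplitude $\sigma>0$.

\begin{assumption}[Continuous setting]\label{as:cont}
The set $\s\subset\R^d$ is bounded and $\Phi=\max$. The dynamics are deterministic, $s'=f(s,a)$, and each $f(\cdot,a)$ is $\Lambda$-Lipschitz with $\Lambda\ge1$. The exponent $\beta\in(0,1)$ satisfies $\gamma\Lambda^\beta<1$, and $|r_i^0(x,a)-r_i^0(y,a)|\le L_r|x-y|^\beta$. The rewards are $r_i(s,a)=r_i^0(s,a)+\xi_i(s)$, where the $\xi_i$ are independent copies of
\begin{equation}\label{eq:field}
\xi(s)=\sigma\sum_{j\ge0}2^{-\beta j}\sum_{z\in\mathbb Z^d}g_{j,z}\,\psi(2^js-z),\qquad \psi(u)=\prod_{l=1}^d\max\{0,1-|u_l|\},
\end{equation}
and the $g_{j,z}$ are independent and uniform on $[-1,1]$.
\end{assumption}

We call the $j$th term of \eqref{eq:field} \emph{layer} $j$. It interpolates random values on a grid of mesh $2^{-j}$. Any Lipschitz dynamics and Lipschitz base rewards meet the requirements once $\beta$ is small enough.

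\begin{assumption}[Discrete setting]\label{as:disc}
There are $n$ states, and each row $p(\cdot|s,a)$ is \emph{$b$-sparse}: it has at most $b\le n$ nonzero entries, in unknown positions. The base rewards are arbitrary, and $r_i(s,a)=r_i^0(s,a)+\sigma g_i(s)$ with independent standard Gaussians $g_i(s)$.
\end{assumption}

\begin{definition}[Reverse H\"older continuity]
The map $\bV$ is reverse $\theta$-H\"older with constant $L$ if $|\bV(x)-\bV(y)|>L|x-y|^\theta$ whenever $x\ne y$. For $\theta=1$ we call it reverse Lipschitz.
\end{definition}

\begin{definition}[$\varepsilon$-accurate values]
Estimates $\widehat Q_1,\dots,\widehat Q_k$ are $\varepsilon$-accurate if $|\widehat Q_i(s,a)-Q_i(s,a)|\le\varepsilon$ for all $i,s,a$. The errors may be chosen adversarially after the rewards are drawn.
\end{definition}

Two anti-concentration lemmas carry most of the argument. Both are proved in the Appendix.

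\begin{lemma}\label{lem:cont}
Under Assumption~\ref{as:cont}, for every $\nu\in(0,1)$ there is $C=C(d,\beta,\gamma,\Lambda,L_r,\sigma,\nu)$ such that, for all $i$, $x\neq y$ and $\delta>0$,
\[
\PP\big(|V_i(x)-V_i(y)|\le\delta\big)\le C\left(\frac{\delta}{\min\{1,|x-y|\}^\beta}\right)^{\nu}.
\]
\end{lemma}

\begin{lemma}\label{lem:disc}
Under Assumption~\ref{as:disc}, let $u\in\R^{\s}\setminus\{0\}$ have at most $m$ nonzero entries. For all $i$ and $\delta>0$,
\[
\PP\big(|\langle u,V_i\rangle|\le\delta\|u\|_1\big)\le\Big(4m+\tfrac12m^2\log H\Big)\frac{\delta}{\sigma}.
\]
\end{lemma}

\section{Prior Work}
Our decoding rule is that of \citet{adamczyk}, who also proposed, without a theorem, intersecting the level sets of several value functions. The obstacle is value equivalence: different models can share the same values \citep{grimm}. A related line of work recovers dynamics from an agent's choices instead of its values \citep{richens,batra}.

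The closest results are due to \citet{letcher}. In continuous deterministic environments they prove uniqueness from a sufficiently large finite set of terminating Gaussian goals, or from $2d+1$ Gaussian goals when the value function is real-analytic. With a different reward family, we treat nonsmooth optimal values, need as few as $d+1$ tasks, and determine the exponent of the error. In finite environments they observe that reward noise gives almost sure identifiability, and they show that $2b-1$ generic goals suffice for $b$-sparse rows of unknown support. Their general error bounds are stated through the column separation or the pseudoinverse of the matrix of values. We lower $2b-1$ to the optimal $b$ and bound the conditioning in advance.

Several tools come from other areas. H\"older inverses of generic embeddings are studied by \citet{hunt}, and almost sure injectivity with $k>d$ observations by \citet{baranski}. Our covering argument is the classical one for hitting points and double points of fractional Brownian fields \citep{kahane}. Varying one reward with the others frozen is familiar from smoothed analysis \citep{loff}. We also use integration by parts in the manner of Malliavin calculus \citep{nualart} and sample compression \citep{littlestone}. The new ingredients are Lemmas~\ref{lem:cont} and~\ref{lem:disc}, which let these tools work when the policy responds to the perturbation.

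\section{Results}
Given $\varepsilon$-accurate values, define
\[
\widehat V_i(s)=\Phi_{i,s}\big(\widehat Q_i(s,\cdot)\big),\qquad
\widehat{\mathcal V}_i(s,a)=\frac{\widehat Q_i(s,a)-r_i(s,a)}{\gamma},\qquad
\eta=\frac{1+\gamma}{\gamma}\,\varepsilon .
\]
A distribution $q$ on $\s$ is \emph{consistent} at $(s,a)$ if $|\E_q\widehat V_i-\widehat{\mathcal V}_i(s,a)|\le\eta$ for every $i$. A state is consistent if its point mass is. The decoder may return any consistent candidate.

\begin{proposition}\label{prop:basic}
The true row $p=p(\cdot|s,a)$ is consistent, and every consistent $q$ satisfies $|\E_q\bV-\E_p\bV|\le2\eta$.
\end{proposition}

Both claims follow from the triangle inequality, because $|\widehat V_i-V_i|\le\varepsilon$ and, by \eqref{eq:bellman}, $|\widehat{\mathcal V}_i(s,a)-\E_pV_i|\le\varepsilon/\gamma$. It remains to show that close values force close successors.

\subsection{Theory for Continuous Spaces}
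In this subsection, constants depend only on $d,k,\beta,\gamma,\Lambda,L_r,\sigma$ and the chosen exponent. In particular they are uniform over the dynamics.

\begin{tcolorbox}
\begin{theorem}\label{thm:cont}
Let Assumption~\ref{as:cont} hold with $\s\subseteq[0,1]^d$ and $k>d/\beta$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $(s,a)$, $\varepsilon>0$ and $0<\zeta<\beta k-d$. With probability at least $1-\alpha$, every consistent state $\widehat s'$ satisfies
\[
|s'-\widehat s'|\le C\alpha^{-1/\zeta}\,\varepsilon^{1/\beta}.
\]
\item[(b)] Let $k>2d/\beta$ and $\theta>\beta\,\frac{\beta k-d}{\beta k-2d}$. There is a constant $L>0$, depending also on $\alpha$, such that $\bV$ is reverse $\theta$-H\"older with constant $L$ with probability at least $1-\alpha$. On that event, for all $(s,a)$ and $\varepsilon$ at once, every consistent state satisfies
\[
|s'-\widehat s'|\le\Big(\frac{2(1+\gamma)}{\gamma L}\,\varepsilon\Big)^{1/\theta}.
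\]
\item[(c)] Let $0<\kappa<k/d-1/\beta$ and $0<\varepsilon\le1/2$, and use $\xi_i(s/\varepsilon^\kappa)$ in place of $\xi_i(s)$. With probability at least $1-C|\A|\varepsilon^{c}$, where $c>0$, every model $\widehat f$ that is $\Lambda$-Lipschitz in $s$ and consistent at all $(s,a)$ satisfies
\[
\sup_{s,a}|f(s,a)-\widehat f(s,a)|\le\varepsilon^\kappa .
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Part (b) allows $\theta=1$ once $k>d(2-\beta)/(\beta(1-\beta))$. The reverse Lipschitz property is then a conclusion, valid in every dimension. Part (a) is stronger for a given query, and the next result shows that it reaches the best possible exponent.

\begin{proposition}\label{prop:lower-cont}
Let $\s=[0,1]^d$ and $\Phi=\max$. Draw $k$ measurable rewards bounded by $R>0$ from any distribution that does not depend on the dynamics. Fix $(s,a)$ and any decoder, which may be randomized and may read the rewards and estimates in full. There are constant dynamics and $\varepsilon$-accurate estimates for which, with probability at least $1/2$,
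\[
|s'-\widehat s'|>\tfrac14\lceil RH/\varepsilon\rceil^{-k/d}.
\]
\end{proposition}

Suppose the base rewards are Lipschitz and
\begin{equation}\label{eq:threshold}
k>d\,\max\Big\{1,\ \frac{\log\Lambda}{\log(1/\gamma)}\Big\}.
\end{equation}
Then every $\beta$ slightly above $d/k$ is admissible in part (a). Hence \emph{the supremum of achievable error exponents for a given query is exactly $k/d$}. Part (c) attains this exponent uniformly over queries, up to an additive loss that need not grow with $k$. If $\gamma\Lambda\le1$, condition \eqref{eq:threshold} is just $k\ge d+1$.

Letting $\varepsilon\to0$ in part (a) on a countable dense set of states also gives exact identification. Almost surely, $f$ is the only continuous transition function compatible with the exact values.

\subsection{Theory for Discrete Spaces}
With stochastic transitions, the values must separate mixtures of states as well as single states. Let $N\le n|\A|$ be the number of distinct rows of $p$.

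\begin{tcolorbox}
\begin{theorem}\label{thm:disc}
Let Assumption~\ref{as:disc} hold with $k\ge b$, let $\alpha\in(0,1)$, and put
\[
\Gamma=\Big(4^b\,3^k\,N\tbinom nb/\alpha\Big)^{1/(k-b+1)}.
\]
With probability at least $1-\alpha$, for all $(s,a)$ and $\varepsilon\ge0$ at once, every consistent $b$-sparse distribution $q$ satisfies
\[
\|q-p(\cdot|s,a)\|_1\le4\Gamma\,\big(4b+b^2\log H\big)\,\frac{1+\gamma}{\gamma\sigma}\,\varepsilon .
\]
Moreover, $\Gamma<98$ whenever $k\ge2b+\log\big(N\binom nb/\alpha\big)$.
\end{theorem}
\end{tcolorbox}

Taking $\varepsilon=0$ and $\alpha\to0$ shows that $b$ tasks almost surely identify $p$ among $b$-sparse kernels. No choice of rewards does better.

\begin{proposition}\label{prop:lower-disc}
Let $k<b<n$, and let $p$ be a $b$-sparse kernel in which some row has exactly $b$ nonzero entries. For any $k$ rewards, a different $b$-sparse kernel has the same $Q_1,\dots,Q_k$.
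\end{proposition}

Lemma~\ref{lem:disc} also gives a sufficient condition for the separability asked about by \citet{adamczyk}. Apply it to $u=e_x-e_y$ and sum over pairs. In every finite environment, a single perturbed task satisfies
\begin{equation}\label{eq:gap}
\PP\Big(\min_{x\ne y}|V(x)-V(y)|\le\delta\Big)\le\binom n2\,(4+\log H)\,\frac\delta\sigma .
\end{equation}

\section{Examples}
We report no simulations, but the bounds are easy to evaluate. Take $\gamma=0.99$. On any $5\times5$ gridworld, \eqref{eq:gap} gives a value gap above $\sigma/26000$ with probability at least $0.9$. If each action has at most four possible outcomes, four tasks identify the kernel on a grid of any size. For a continuous system, \eqref{eq:threshold} holds with $k=d+1$ when $\Lambda=1.01$, and with $k=10d$ when $\Lambda=1.1$.

\section{Discussion}
The perturbation must be added before training, and some condition on the rewards is unavoidable, since constant rewards reveal nothing. The superlinear rate also relies on the roughness of \eqref{eq:field}. With uniformly Lipschitz rewards, the constant dynamics $f\equiv x$ and $f\equiv y$ have values within $O(|x-y|)$ of each other, so no rate better than linear is possible. Rough values are harder to learn, and our results measure the information in $\varepsilon$-accurate values, not the cost of obtaining them.

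Several questions remain open. Our constants in Theorem~\ref{thm:cont} grow at least exponentially with the horizon, and we do not know whether the dependence on $\Lambda$ in \eqref{eq:threshold} is needed. The factor $b^2\log H$ in Theorem~\ref{thm:disc} may not be optimal. Our decoders search over states or supports, so they are not efficient for large $d$ or $b$. Finally, we do not treat stochastic dynamics on continuous spaces.

\begin{thebibliography}{99}
\bibitem[Adamczyk(2025)]{adamczyk} J. Adamczyk. Inferring transition dynamics from value functions. arXiv:2501.09081, 2025.
\bibitem[Bara\'nski et al.(2020)]{baranski} K. Bara\'nski, Y. Gutman and A. \'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity} 33, 2020.
\bibitem[Batra(2026)]{batra} N. Batra. From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301, 2026.
\bibitem[Grimm et al.(2020)]{grimm} C. Grimm, A. Barreto, S. Singh and D. Silver. The value equivalence principle for model-based reinforcement learning. \emph{NeurIPS}, 2020.
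\bibitem[Hunt and Kaloshin(1999)]{hunt} B. Hunt and V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity} 12, 1999.
\bibitem[Kahane(1985)]{kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
\bibitem[Letcher et al.(2026)]{letcher} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson. Inverting the Bellman equation: from $Q$-values to world models. arXiv:2606.21173, 2026.
\bibitem[Littlestone and Warmuth(1986)]{littlestone} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem[Loff and Skomra(2024)]{loff} B. Loff and M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
\bibitem[Nualart(2006)]{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
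\bibitem[Richens et al.(2025)]{richens} J. Richens, D. Abel, A. Bellot and T. Everitt. General agents contain world models. arXiv:2506.01622, 2025.
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:cont}}
Raising the reward near $x$ should help $x$ more than $y$, because $y$ must wait to collect it. This can fail if the trajectory from $y$ reaches a different point of the raised region and profits more from there. We show that such a failure affects only a bounded number of scales.

\begin{proof}
Drop the task index and put $w_j=2^{-\beta j}$. The \emph{$j$-return} of a trajectory is its return when only layers $0,\dots,j-1$ of $\xi$ are kept. Let $V^{(j)}$ be the corresponding optimal value.

\emph{Step 1: deterministic estimates.}
Layer $j$ is bounded by $\sigma w_j$ and is $2d\sigma w_j2^j$-Lipschitz. Since $\sum_jw_j\min\{1,2^ju\}\le C_\beta u^\beta$ for $u>0$, the field $\xi$ and its partial sums are $\beta$-H\"older with a common deterministic constant. Playing the same actions from two states multiplies their distance by at most $\Lambda^t$ in $t$ steps, and $\sum_t(\gamma\Lambda^\beta)^t<\infty$. This standard comparison, and the geometric decay of $w_j$, give a constant $K\ge1$ such that for all values of the coefficients:
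\begin{enumerate}
\item[(i)] $V$ and every $V^{(j)}$ are $\beta$-H\"older with constant $K$;
\item[(ii)] the return and the $j$-return of any trajectory differ by at most $Kw_j$, so $|V-V^{(j)}|\le Kw_j$.
\end{enumerate}

Fix an integer $\tau$ with $2^dH\gamma^{\tau-1}\le1$. Let $B_j$ be the closed ball of radius $2^{1-j}$ about $x$, and let $j_0$ be the least $j\ge0$ with $y\notin B_j$. Then
\begin{equation}\label{eq:j0}
w_{j_0}\ge\tfrac14\min\{1,|x-y|\}^\beta .
\end{equation}
For $j_0\le j\le j'$, say that a trajectory $y_0=y,y_1,\dots$ \emph{skips} $[j,j']$ if either none of $y_0,\dots,y_{\tau-1}$ lies in $B_j$, or the first one that does lies in $B_{j'}$. Let $E(j,j')$ be the event that both of the following hold:
\begin{enumerate}
\item[(E1)] $|V^{(j')}(x)-V^{(j')}(y)|\le3Kw_{j'}$;
\item[(E2)] some trajectory from $y$ skips $[j,j']$ and has $j'$-return at least $V^{(j')}(y)-2Kw_{j'}$.
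\end{enumerate}
This event is a closed condition on the coefficients of the layers below $j'$.

\emph{Step 2: one block of scales.} We claim that, for a constant $C_0\ge1$,
\begin{equation}\label{eq:block}
\PP\big(E(j,j')\mid\text{layers below }j\big)\le C_0\,w_{j'}/w_j .
\end{equation}
This is trivial for $j'=j$, so let $j'>j$. Let $z\in\mathbb Z^d$ be nearest to $2^jx$. The function $\psi(2^j\cdot-z)$ takes values in $[0,1]$, is at least $2^{-d}$ at $x$, and vanishes outside $B_j$. Freeze all coefficients except $g_{j,z}$, and suppose that $E(j,j')$ holds at two values $g^-<g^+$ of this coefficient. Write $W^-,W^+$ for the two versions of $V^{(j')}$, and put $\Delta=W^+-W^-$ and $D=\sigma w_j(g^+-g^-)$.

Every reward increases by an amount in $[0,D]$, and the reward at $x$ increases by at least $2^{-d}D$. Hence
\begin{equation}\label{eq:Delta}
0\le\Delta\le HD,\qquad\Delta(x)\ge2^{-d}D .
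\end{equation}
Take the trajectory in (E2) for $g^+$. Let $t$ be the smaller of $\tau$ and its first entry time into $B_j$, so $t\ge1$. The discounted reward $R_t$ collected before time $t$ is the same for $g^-$ and $g^+$. Therefore
\[
W^+(y)-2Kw_{j'}\le R_t+\gamma^tW^+(y_t),\qquad W^-(y)\ge R_t+\gamma^tW^-(y_t),
\]
and so $\Delta(y)\le\gamma^t\Delta(y_t)+2Kw_{j'}$.

If $t=\tau$, then \eqref{eq:Delta} gives $\gamma^t\Delta(y_t)\le\gamma^\tau2^dH\Delta(x)\le\gamma\Delta(x)$. If $t<\tau$, then $y_t\in B_{j'}$, and (i) gives $\Delta(y_t)\le\Delta(x)+4Kw_{j'}$. In both cases
\[
\Delta(y)\le\gamma\Delta(x)+6Kw_{j'} .
\]
Condition (E1) at $g^-$ and $g^+$ gives $\Delta(x)-\Delta(y)\le6Kw_{j'}$. Thus $\Delta(x)\le12KHw_{j'}$, and by \eqref{eq:Delta},
\[
g^+-g^-\le\frac{12\cdot2^dKH}{\sigma}\cdot\frac{w_{j'}}{w_j}.
\]
This bounds the diameter of the set of values of $g_{j,z}$ on which $E(j,j')$ holds. As $g_{j,z}$ is uniform and independent of the other coefficients, \eqref{eq:block} follows.

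\emph{Step 3: at most $\tau$ blocks cover all scales.}
Let $J\ge j_0$, suppose $|V(x)-V(y)|\le w_J$, and take an optimal trajectory from $y$ for the full reward. Starting with $j=j_0$, let $j'$ be the largest index in $[j,J]$ such that the trajectory skips $[j,j']$. Such an index exists, since every trajectory skips $[j,j]$. If $j'<J$, repeat from $j'+1$. This partitions $\{j_0,\dots,J\}$ into consecutive blocks.

For each block $[j,j']$ other than the last, the trajectory first enters $B_j$ at a time in $\{1,\dots,\tau-1\}$, at a point outside $B_{j'+1}$. These times strictly increase from one such block to the next. Hence there are at most $\tau$ blocks. By (ii) and $w_J\le Kw_{j'}$, the event $E(j,j')$ holds for each of them.

\emph{Step 4: summation.}
There are at most $(J-j_0+1)^{\tau-1}$ partitions into at most $\tau$ consecutive blocks. Fix one, with $m$ blocks. The events of all blocks preceding $[j,j']$ depend only on layers below $j$, and $\sum(j'-j)=J-j_0+1-m$. By repeated use of \eqref{eq:block}, the probability that all $m$ events hold is at most $C_0^m2^{-\beta(J-j_0+1-m)}$. Consequently
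\[
\PP\big(|V(x)-V(y)|\le w_J\big)\le(2C_0)^\tau(J-j_0+1)^{\tau-1}2^{-\beta(J-j_0)}\le C\,(w_J/w_{j_0})^\nu .
\]
If $\delta\le w_{j_0}$, choose $J\ge j_0$ with $\delta\le w_J<2\delta$ and apply \eqref{eq:j0}. If $\delta>w_{j_0}$, the lemma is trivial for $C\ge4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}
\begin{proof}
A set of diameter at most $D$ in $\R^d$ contains a $t$-net of at most $(1+D/t)^d$ points. Fix a constant $c_0>0$. For $x\in\s$ and $0<t\le\rho$, let $F(x,\rho,t)$ be the event that some $y\in\s$ satisfies
\[
\rho\le|x-y|\le8\rho\qquad\text{and}\qquad|\bV(x)-\bV(y)|\le c_0t^\beta .
\]
Take a $t$-net of $\{y\in\s:\rho\le|x-y|\le8\rho\}$. On $F(x,\rho,t)$, estimate (i) above gives a net point $y$ with $|\bV(x)-\bV(y)|\le(c_0+K)t^\beta$. The tasks are independent, so Lemma~\ref{lem:cont} yields
\begin{equation}\label{eq:collision}
\PP\big(F(x,\rho,t)\big)\le C\Big(\frac\rho t\Big)^d\Big(\frac t{\min\{1,\rho\}}\Big)^{\beta\nu k}
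\end{equation}
for every $\nu\in(0,1)$. Here $C$ depends on $c_0$ and $\nu$, but not on the bounded set $\s$.

\emph{(a)} Take $c_0=2(1+\gamma)/\gamma$, $t=\varepsilon^{1/\beta}$ and $\nu=(d+\zeta)/(\beta k)$. Let $\lambda\ge1$, and suppose a consistent state is farther than $\lambda t$ from $s'$. By Proposition~\ref{prop:basic}, $F(s',\rho,t)$ holds for some $\rho=8^j\lambda t\le1$ with $j\ge0$. By \eqref{eq:collision}, this has probability at most $C\sum_{j\ge0}(8^j\lambda)^{-\zeta}\le C'\lambda^{-\zeta}$, where we may take $C'\ge1$. Choose $\lambda=(C'/\alpha)^{1/\zeta}$.

\emph{(b)} The hypotheses imply $\theta>\beta$ and $k(\theta-\beta)>d(2\theta/\beta-1)$. Choose $\nu<1$ so that
\[
e_1=\nu k-2d/\beta>0,\qquad e_2=\nu k(\theta-\beta)-d(2\theta/\beta-1)>0 .
\]
Let $L\le1$ and $c_0=4^\theta+K$. For each $\rho\in\{\frac12,\frac14,\dots\}$, put $t_\rho=(L\rho^\theta)^{1/\beta}\le\rho$ and fix a $t_\rho$-net of $\s$.

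Suppose $x\ne y$ and $|\bV(x)-\bV(y)|\le L|x-y|^\theta$. Choose $\rho$ with $2\rho\le|x-y|<4\rho$, and a net point $x'$ within $t_\rho$ of $x$. Then $\rho\le|x'-y|\le5\rho$ and $|\bV(x')-\bV(y)|\le c_0t_\rho^\beta$, so $F(x',\rho,t_\rho)$ holds. The total probability of these events is at most
\[
C\sum_\rho t_\rho^{-d}\,(\rho/t_\rho)^d\,(t_\rho/\rho)^{\beta\nu k}=CL^{e_1}\sum_\rho\rho^{e_2}\le C'L^{e_1}.
\]
This is at most $\alpha$ for $L$ small enough. The error bound follows from Proposition~\ref{prop:basic}.

\emph{(c)} Put $\ell=\varepsilon^\kappa$ and use the coordinates $s/\ell$. The perturbation becomes \eqref{eq:field}, the dynamics remain $\Lambda$-Lipschitz, and the H\"older constant of the base rewards does not increase. So \eqref{eq:collision} applies, on a state space of diameter at most $1/\ell$. We must show that the error in these coordinates is at most $1$.

Take $c_0$ and $t=\varepsilon^{1/\beta}\le\frac12$ as in (a). For each $\rho\in\{\frac12,1,2,\dots\}$ with $\rho\le1/\ell$, fix a $\rho/(2\Lambda)$-net of the state space, with at most $C(\ell\rho)^{-d}$ points. Suppose that for some action $a$ the function $|f(\cdot,a)-\widehat f(\cdot,a)|$ has supremum $D>1$, and choose $\rho$ with $2\rho<D\le4\rho$. This function is $2\Lambda$-Lipschitz, so its value at some net point $s$ lies in $[\rho,4\rho]$. By Proposition~\ref{prop:basic}, $F(f(s,a),\rho,t)$ holds. The total probability of these events is at most
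\[
C|\A|\sum_\rho(\ell\rho)^{-d}(\rho/t)^d\,t^{\beta\nu k}\le C'|\A|\log(4/\ell)\,\varepsilon^{\nu k-d/\beta-\kappa d}.
\]
The last exponent is positive for $\nu$ close to $1$. Halving it absorbs the logarithm.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower-cont}}
\begin{proof}
Under the constant dynamics $f\equiv x$,
\[
Q_i=r_i+c_i(x),\qquad c_i(x)=\gamma H\max_{a'}r_i(x,a')\in[-RH,RH].
\]
Form $\widehat Q_i$ by rounding $c_i(x)$ to an $\varepsilon$-net of this interval with $\lceil RH/\varepsilon\rceil$ points. Given the rewards and the decoder's internal randomness, the decoder has at most $Z=\lceil RH/\varepsilon\rceil^k$ possible outputs as $x$ varies. The balls of radius $\frac14Z^{-1/d}$ about them have total volume at most $2^{-d}\le\frac12$. For uniformly random $x$, the error thus exceeds this radius with probability at least $\frac12$. By Fubini's theorem the same holds for some fixed $x$.
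\end{proof}

\subsection{Proof of Lemma~\ref{lem:disc}}
We bound the variation of the density of $V$ in the direction $\operatorname{sign}(u)$. Changes of policy enter through second derivatives of the Bellman operator, which convexity allows us to control.

\begin{proof}
Drop the task index. We may assume that the support $U$ of $u$ has exactly $m$ elements.

\emph{Step 1: reduction to $m$ states.}
Equation \eqref{eq:bellman} reads $V=\sigma g+T_0(V)$, where each coordinate of $T_0$ is convex, nondecreasing and $\gamma$-Lipschitz. Condition on $g$ outside $U$. For $v\in\R^U$, let $W(v)$ be the unique solution of
\[
W=v\ \text{ on }U,\qquad W=\sigma g+T_0(W)\ \text{ outside }U.
\]
The iterates of this contraction, started at zero, have coordinates that are convex, nondecreasing and $1$-Lipschitz in $v$. Their limit $W(v)$ inherits these properties. By uniqueness $V=W(V|_U)$, so $V|_U=\sigma g|_U+T_0(W(V|_U))|_U$.

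After dividing by $\sigma$, it suffices to prove the lemma with $\sigma=1$ for
\begin{equation}\label{eq:fixed}
V=g+T(V),\qquad g\sim\mathcal N(0,I_m),
\end{equation}
where each coordinate $T_l:\R^m\to\R$ is convex, nondecreasing and $\gamma$-Lipschitz.

Convolution with a smooth, compactly supported probability density preserves these three properties and makes $T$ smooth with bounded second derivatives. As the support shrinks, the convolved maps and their fixed points converge uniformly. A bound on $\PP(|\langle u,V\rangle|<\delta\|u\|_1)$ passes to the limit by Fatou's lemma, and the non-strict version follows by approaching $\delta$ from above. So we assume that $T$ is smooth with bounded second derivatives.

\emph{Step 2: the density.}
Let $P$ be the Jacobian of $T$, let $G=(I-P)^{-1}$, and let $A_l\succeq0$ be the Hessian of $T_l$. The matrix $P$ is nonnegative with row sums at most $\gamma$. Hence $G=\sum_tP^t$ is nonnegative and $1\le G_{ll}\le H$. The map $v\mapsto v-T(v)$ is a diffeomorphism, so $V$ has density
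\[
\varrho(v)=\varphi\big(v-T(v)\big)\det\big(I-P(v)\big),
\]
where $\varphi$ is the standard Gaussian density. Both $\varrho$ and its gradient have Gaussian decay, which justifies the integrations by parts below.

Put $h=\operatorname{sign}(u)$ and $\mathcal I=\int|\partial_h\varrho|=\E|\partial_h\log\varrho(V)|<\infty$. Differentiating gives
\begin{equation}\label{eq:score}
\partial_h\log\varrho(V)=-\langle g,(I-P)h\rangle-\sum_{l=1}^m\langle A_lh,Ge_l\rangle .
\end{equation}
The first term has expected absolute value at most $2\,\E\|g\|_1\le2m$.

\emph{Step 3: two curvature bounds.}
We have $\langle A_lh,h\rangle=\partial_h(Ph)_l$ and $|(Ph)_l|\le1$. Therefore
\begin{equation}\label{eq:curv1}
\E\langle A_lh,h\rangle=-\int(Ph)_l\,\partial_h\varrho\le\mathcal I .
\end{equation}
Next regard $V$ as a function of $g$. Differentiating \eqref{eq:fixed} gives $\partial V/\partial g_l=Ge_l$. Differentiating again in $g_l$ and taking coordinate $l$ gives
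\[
\frac{\partial G_{ll}}{\partial g_l}=\sum_jG_{lj}\langle A_jGe_l,Ge_l\rangle\ge G_{ll}\langle A_lGe_l,Ge_l\rangle\ge0 .
\]
Thus $\log G_{ll}$ is nondecreasing in $g_l$, with values in $[0,\log H]$. The density of $g_l$ is below $\frac12$, so integrating first over $g_l$ yields
\begin{equation}\label{eq:curv2}
\E\langle A_lGe_l,Ge_l\rangle\le\E\,\frac{\partial\log G_{ll}}{\partial g_l}\le\tfrac12\log H .
\end{equation}

\emph{Step 4: conclusion.}
Apply the Cauchy--Schwarz inequality in \eqref{eq:score}, first to each form $A_l$ and then to the expectation. With \eqref{eq:curv1} and \eqref{eq:curv2}, this gives
\[
\mathcal I\le2m+m\sqrt{\tfrac12\,\mathcal I\log H}\le2m+\tfrac12\mathcal I+\tfrac14m^2\log H .
\]
Hence $\mathcal I\le4m+\frac12m^2\log H$. Finally let $Y(v)=\langle u,v\rangle/\|u\|_1$, so that $\partial_hY=1$, and let $\chi$ clip its argument to $[-\delta,\delta]$. Then
\[
\PP\big(|Y(V)|<\delta\big)=\int\varrho\,\partial_h(\chi\circ Y)=-\int(\chi\circ Y)\,\partial_h\varrho\le\delta\,\mathcal I.\qedhere
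\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}
\begin{proof}
Put $M=(8b+2b^2\log H)/\sigma$ and $\delta=1/(M\Gamma)$. Fix a row $p$ of the kernel and a set $X$ of $b$ states. The space $E=\operatorname{span}\{e_x-p:x\in X\}$ has dimension at most $b$ and contains $q-p$ for every distribution $q$ on $X$. Its elements are supported on $U=X\cup\operatorname{supp}p$, and $|U|\le2b$.

Call $(p,X)$ \emph{bad} if some $u\in E$ with $\|u\|_1=1$ has $\max_i|\langle u,V_i\rangle|\le\delta$. In that case, for some $h\in\{\pm1\}^U$, the polyhedron
\[
\big\{u\in E:\ \langle h,u\rangle=1,\ \ |\langle u,V_i\rangle|\le\delta\ \text{ for all }i\big\}
\]
is nonempty. It lies in the affine space $E_h=\{u\in E:\langle h,u\rangle=1\}$, of dimension at most $b-1$. A minimal nonempty face of a polyhedron is an affine space cut out by tight constraints. So there are a set $J$ of at most $b-1$ tasks and signs $\omega_i$ such that
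\[
\{u\in E_h:\ \langle u,V_i\rangle=\omega_i\delta\ \text{ for }i\in J\}
\]
is nonempty and contained in the polyhedron.

Now fix $h$, $J$ and the signs. When the last displayed set is nonempty, let $u^*$ be its point of least Euclidean norm. This point depends only on the tasks in $J$, and $\|u^*\|_1\ge\langle h,u^*\rangle=1$. Condition on those tasks. By Lemma~\ref{lem:disc} with $m=2b$, each remaining task independently satisfies $|\langle u^*,V_i\rangle|\le\delta$ with probability at most $M\delta=1/\Gamma\le1$. Hence $u^*$ exists and lies in the polyhedron with probability at most $\Gamma^{-(k-b+1)}$.

There are at most $4^b$ choices of $h$, at most $3^k$ choices of $J$ with signs, and $N\binom nb$ pairs $(p,X)$. By the definition of $\Gamma$, with probability at least $1-\alpha$ no pair is bad. On that event, Proposition~\ref{prop:basic} shows that every consistent $b$-sparse $q$ satisfies
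\[
\delta\,\|q-p\|_1\le\max_i|\langle q-p,V_i\rangle|\le2\eta ,
\]
which is the stated bound.

If $k\ge2b+\log(N\binom nb/\alpha)$, then $k-b+1$ is at least each of $b$, $k/2$ and $\log(N\binom nb/\alpha)$. Hence $\Gamma\le4\cdot9\cdot e<98$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower-disc}}
\begin{proof}
Let $p_0$ be a row with exactly $b$ nonzero entries, and let $x$ be a state outside its support. The equations $\sum_yu(y)=0$ and $\langle u,V_i\rangle=0$, for $1\le i\le k$, are at most $b$ in number. They therefore have a nonzero solution supported on the $b+1$ states of $\operatorname{supp}p_0\cup\{x\}$. Choose its sign so that $u(x)\ge0$.

The vector $u$ has a negative entry, and all its negative entries lie in $\operatorname{supp}p_0$. So the largest $t$ with $q=p_0+tu\ge0$ is positive and finite. The distribution $q$ differs from $p_0$, and it is $b$-sparse because it vanishes at one of these $b+1$ states. Since $\E_qV_i=\E_{p_0}V_i$, the same $Q_i$ solve \eqref{eq:bellman} after $p_0$ is replaced by $q$. By uniqueness they are the values of the new kernel.
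\end{proof}

\end{document}
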